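# A gadget-free proof that minimum constraint removal is NP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a one-paragraph proof of Hauser's theorem that the decision version of discrete minimum constraint removal (MCR) is NP-complete. A walk through all edges of a connected graph is laid out as a row of stepping stones, and the robot may advance one or two stones at a time. The removals that let it cross are exactly the vertex covers of the graph. Small variations recover the approximation-preserving reduction from SET-COVER and give NP-completeness on outerplanar graphs in which each obstacle, not necessarily connected, covers at most two vertices. A separate reduction shows that on general graphs the problem remains NP-complete when every obstacle is simply connected and intersects only one other.

**Keywords:** Motion planning, computational complexity, minimum constraint removal, vertex cover

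## 1. Introduction

A robot that cannot reach its goal can explain the failure by naming a few obstacles whose removal would let it through. Hauser (2014) called the search for a smallest such set *minimum constraint removal* (MCR), and proved that its decision version on graphs is NP-complete. The problem is also known as minimum color path, and several short hardness proofs are available.

- Hauser (2014) reduces from SET-COVER, with one layer of vertices for each element. Yuan et al. (2005) also start from SET-COVER.
- Broersma et al. (2005) reduce from 3-SAT, with one gadget for each variable and each clause (see also Träff, 2016).
- Eiben and Kanj (2018, Theorem 3.1) reduce from VERTEX-COVER, with one two-way gadget for each edge. Theirs is the simplest earlier proof that we know.

These proofs share a design: choice gadgets are placed in series, and a solution is read off from the branch taken in each.

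This paper dispenses with the gadgets. Its graph is a row of integers with a single adjacency rule, in place of the three families of vertices and five families of edges used by Eiben and Kanj. Both directions of correctness come from one observation, familiar from stepping-stone puzzles: *a row can be crossed in steps of length one or two exactly when no two consecutive stones are blocked.*

The earlier proofs are already short, so the gain over the best of them is modest. We rely on the same classical theorem as Eiben and Kanj, and the price of removing the gadgets is that we must choose a walk in a connected graph. The construction does more than a chain of gadgets, however, because one stone serves two edges at once. It stays hard when each obstacle occurs only twice, a restriction under which the chains above become easy (Section 3.3).

The nearest idea that we know is due to Korman et al. (2018), whose geometric reduction sends a curve across every edge of a planar VERTEX-COVER instance. We know of no earlier use of the row construction for MCR.

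## 2. The discrete minimum constraint removal problem

We use Hauser's notation.

> **Discrete MCR, decision version**
>
> **Input.** A graph $G=(V,E)$, vertices $s,t\in V$, an integer $k$, and for each vertex $v$ the set $C[v]\subseteq\{1,\dots,n\}$ of obstacles that cover it.
>
> **Definition.** Given a set $S$ of removed obstacles, a vertex $v$ is *free* if $C[v]\subseteq S$ and *blocked* otherwise. We call $t$ *$S$-reachable* if some path from $s$ to $t$ has only free vertices.
>
> **Question.** Is $t$ $S$-reachable for some $S$ with $|S|\le k$?

Enlarging $S$ preserves reachability, so for $k\le n$ one may equally ask for $|S|=k$.

VERTEX-COVER asks whether a simple graph $H$ has a set of at most $k$ vertices that meets every edge. It is NP-complete (Karp, 1972), and this is the only outside result needed for Theorem 1. We may take $H$ to be connected, since adding a vertex adjacent to all others raises the minimum size of a vertex cover by exactly one.

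## 3. Analysis of discrete MCR on a row of stepping stones

We prove the main theorem first, and then vary the construction to treat approximation and restricted instances.

### 3.1. Discrete MCR is NP-complete

**Theorem 1** (Hauser, 2014). *Deciding discrete MCR is NP-complete.*

*Proof.* A proposed set $S$ is checked by a search through the free vertices, so the problem is in NP. Let $(H,k)$ be a connected VERTEX-COVER instance on $\{1,\dots,n\}$. Take a walk $w_1,\dots,w_N$ in $H$ that uses every edge; depth-first traversal finds one in linear time. Let $G$ have the vertices $s=0,1,\dots,N,N+1=t$, with two vertices adjacent when they differ by 1 or 2. Put $C[i]=\{w_i\}$ for $1\le i\le N$, and $C[s]=C[t]=\emptyset$. No edge passes over two consecutive blocked vertices, and if there is no such pair, the free vertices in increasing order form a path from $s$ to $t$. Hence

$$
t\text{ is }S\text{-reachable}
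\iff S\text{ meets every pair }\{w_i,w_{i+1}\}
\iff S\text{ is a vertex cover of }H. \qquad\square
$$

Figure 1 shows an example. The proof is unchanged if each edge is directed from its smaller to its larger end.

```
s-------a-------c-------t
 \     / \     / \     /
  \   /   \   /   \   /
    c-------b-------d
```

**Fig. 1.** The reduction when $H$ is a triangle $abc$ with a pendant edge $cd$. The walk $c,a,b,c,d$ is written along the zigzag. Removing $\{a,c\}$ or $\{b,c\}$ opens a route, and these are the minimum vertex covers of $H$.

### 3.2. Longer steps and hardness of approximation

Hauser's reduction also transfers the logarithmic inapproximability of SET-COVER (Lund and Yannakakis, 1994) to MCR. Longer steps recover this consequence.

Let $w=w_1\cdots w_N$ be a word whose letters are obstacles or blanks. Define $G_r(w)$ on the vertices $s=0,\dots,N+1=t$ by joining distinct vertices that differ by at most $r$. Blank positions, $s$ and $t$ have empty covers, and every other position $i$ has cover $\{w_i\}$.

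**Lemma 1.** *In $G_r(w)$, the vertex $t$ is $S$-reachable if and only if no $r$ consecutive vertices are blocked.*

*Proof.* An edge passing over $r$ consecutive vertices would have length at least $r+1$, so a blocked run of that length separates $s$ from $t$. If there is no such run, successive free vertices differ by at most $r$ and form a path. □

**Theorem 2.** *Given sets $F_1,\dots,F_n$ with union $U$, one can construct in polynomial time an MCR instance with $n$ obstacles in which $t$ is $S$-reachable exactly when $\bigcup_{i\in S}F_i=U$.*

*Proof.* For each element of $U$, list the indices of the sets that contain it, repeating an index until the list has length $n$. Let $w$ consist of these lists separated by blanks, and take $G_n(w)$. A run of $n$ blocked vertices contains no blank, so it is a whole list. A whole list is blocked exactly when its element is left uncovered. Now apply Lemma 1. □

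The two instances have the same feasible sets $S$, so approximation lower bounds carry over just as they do under Hauser's reduction.

### 3.3. Hardness for problem subclasses

Following Hauser, we call an obstacle *simply connected* if its vertices induce a connected subgraph and deleting them creates no additional components.

**Theorem 3.** *Deciding discrete MCR remains NP-complete under either of the following restrictions:*

1. *$G$ is outerplanar, each vertex is covered by at most one obstacle, and each obstacle covers at most two vertices.*
2. *$G$ is planar and every obstacle is simply connected.*

*Proof.* Every graph $G_2(w)$ is outerplanar, since placing its even and odd vertices on two parallel lines gives a strip of triangles (Figure 1).

For Statement 1, we use the NP-completeness of VERTEX-COVER on graphs $H$ of maximum degree three (Garey et al., 1976). A *trail* is a walk with no repeated edge. While $H$ has edges, record a nontrivial trail that cannot be extended at either end, and delete its edges. Let $w$ list the recorded trails, separated by blanks. The consecutive pairs of nonblank letters are exactly the edges of $H$. By Lemma 1, the feasible sets of $G_2(w)$ are the vertex covers of $H$.

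Suppose that a vertex $v$ occurred at least three times in $w$. Different occurrences use different edges at $v$, and an occurrence in the interior of a trail uses two. Since $v$ has degree at most three, all its occurrences would be ends, so $v$ would be an end of two different trails. The earlier trail could then have been extended, a contradiction.

For Statement 2, start from the instance in the proof of Theorem 1. We may assume $k<n$, because any $n-1$ vertices of $H$ form a vertex cover. Add a hub in the outer face, adjacent to every vertex and covered by all $n$ obstacles. The graph is planar. The hub is blocked whenever $|S|\le k$, so the answer is unchanged. Each obstacle is connected through the hub. Deleting an obstacle removes the hub and never two consecutive positions, since $w_i\ne w_{i+1}$, so the remaining graph is connected. □

Statement 2 contains Statements 4 and 5 of Hauser's Theorem 3, which he proves with two further constructions. The hub, and in essence this statement, are due to Eiben and Kanj (2018, Corollary 3.2).

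The number two in Statement 1 is optimal unless P = NP: if each obstacle covers only one vertex, MCR is a shortest path problem with vertex weights $|C[v]|$. Under the same restrictions on covers, Eiben and Kanj (2018, Theorem 3.8) proved W[1]-completeness in the parameter $k$ for graphs of pathwidth at most four. Coudert et al. (2016) study related restrictions for edge-colored graphs.

The gadget chains of Section 1 cannot give Statement 1 unless P = NP. If each branch carries one obstacle and each obstacle lies on at most two branches, a chain encodes SET-COVER with sets of size at most two, which is solvable by maximum matching.

## 4. Extensions and open problems

### 4.1. Obstacles with few intersections

Hauser observed that discrete MCR is in P for disjoint, simply connected obstacles. He asked whether MCR stays in P when each obstacle is connected and meets a bounded number of others. Thomas et al. (2023) assert NP-hardness for this case, but their argument counts the states of one search algorithm and gives no reduction.

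The following reduction settles the question for general graphs and is independent of Section 3. As in Broersma et al. (2005), the budget forces a choice of exactly one literal per variable. The additional idea is to arrange the vertices in levels, so that travelling inside an obstacle never skips a variable.

**Theorem 4.** *On general graphs, deciding discrete MCR is NP-complete even if every obstacle is simply connected and intersects exactly one other obstacle.*

*Proof.* We reduce from satisfiability with three distinct literals per clause, which is NP-complete (Garey and Johnson, 1979). Let the variables be $x_1,\dots,x_p$ and the clauses $K_1,\dots,K_m$. Repeat a clause if necessary to make $m$ odd. The literals $x_i$ and $\neg x_i$ have *level* $i$. For each literal $\lambda$ there are two obstacles, $\lambda$ and $\lambda'$. The graph has three parts.

- *Junctions.* The vertices $z_0,\dots,z_m$ have empty covers. The level of $z_j$ is $0$ for even $j$ and $p+1$ for odd $j$.
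- *Lanes.* For each $j$ and each $\ell\in K_j$, lane $(j,\ell)$ has one vertex for every literal $\lambda\ne\neg\ell$. This vertex has cover $\{\lambda\}$ and the level of $\lambda$. Among $z_{j-1}$, $z_j$ and the vertices of this lane, join every two whose levels differ by one.
- *Hubs.* For each literal $\lambda$, the vertex $h_\lambda$ has cover $\{\lambda,\lambda'\}$ and the level of $\lambda$. It is adjacent to all lane vertices with cover $\{\lambda\}$.

Set $s=z_0$, $t=z_m$ and $k=p$. The construction takes polynomial time.

Suppose that the formula is satisfiable, and let $S$ be the $p$ true literals of a satisfying assignment. For each $j$, choose a true literal $\ell\in K_j$. Lane $(j,\ell)$ has a free vertex at every level $1,\dots,p$, so it connects $z_{j-1}$ to $z_j$. Thus $t$ is $S$-reachable.

Conversely, suppose that $|S|\le p$ and that a free path joins $s$ to $t$. The path goes from level $0$ to level $p+1$, and each edge changes the level by at most one. It therefore meets every level, so $S$ contains a literal of every variable. Hence $S$ is a truth assignment and contains no primed obstacle. All hubs are then blocked, and for each $j$ the path must cross some lane $(j,\ell)$ from one junction to the other. The only vertex of that lane at the level of $\ell$ has cover $\{\ell\}$. So $\ell\in S$, and $K_j$ is satisfied.

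It remains to check the restrictions. Obstacle $\lambda$ induces a star with center $h_\lambda$, obstacle $\lambda'$ is that center, and these two meet no other obstacle. The lanes and junctions form a connected graph in which every hub has a neighbor. Hence $G$ is connected, and stays so when $\lambda'$ is deleted.

If $\lambda$ is deleted, every lane $(j,\ell)$ with $\ell\ne\lambda$ keeps a vertex at each level $1,\dots,p$. Each clause has such a lane, so the junctions stay connected. A lane $(j,\lambda)$ loses one level, and its remaining vertices stay connected to one of its junctions. The other hubs keep all their neighbors. Thus every obstacle is simply connected. □

### 4.2. Remaining theoretical questions

The graphs in Theorem 4 need not be planar, and all results of this paper concern the discrete problem. They do not settle the planar geometric forms of Hauser's two questions:

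1. What is the complexity of MCR for connected obstacles in the plane, each meeting a bounded number of others?
2. What is its complexity for translates of one planar shape, such as a disk?

## 5. Conclusion

Discrete MCR is already NP-complete on a row of stones with steps of length one or two. Crossing the row means clearing one stone from every consecutive pair, and when the row spells a walk through all edges of a graph, this is the definition of a vertex cover. The same observation gives the reduction from SET-COVER and hardness for two restricted classes of planar instances.
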